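\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\Lrb{L^{\mathrm{rb}}}
\def\erdp{\epsilon_{\mathrm{RDP}}}
\def\one{\mathbf{1}}

\title{Rolling Back a Privacy Odometer with Secret R\'enyi Filters\\
and Applications to Checkpoint Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy odometers let a training run with Differential Privacy (DP) stop at any time, and pay only for the steps taken so far.

In practice, however, early stopping looks backwards: training continues past the best checkpoint, and then returns to it. Existing odometers charge for the discarded steps, even though these are never published.

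We show that a R\'enyi DP filter with a random, secret budget makes these steps refundable. At order $\alpha$, the release costs the privacy loss of the kept steps plus a surcharge of $\log\frac{\alpha}{\alpha-1}$, no matter how much was discarded. No equally reliable method has a smaller constant. We also characterize the price of unlimited hindsight. Up to an additive constant, a nondecreasing surcharge $s(\rho)$ on a kept cost $\rho$ allows the best checkpoint of any run to be returned with constant probability if and only if $\int_0^\infty e^{-s(\rho)}d\rho<\infty$. As applications, we give a filter that supports repeated rollbacks, and show that under a fixed noise schedule the exact surcharge is the logarithm of a Gittins index.
\end{abstract}

\section{Introduction}

Privacy filters and odometers \cite{rogers} account for sequences of DP computations whose budgets are chosen on the fly. A filter enforces a total fixed in advance, while an odometer reports a running bound on the privacy loss. L\'ecuyer \cite{lecuyer} built both from R\'enyi Differential Privacy (RDP), and applied his odometer to early stopping. In his fine-tuning experiment, the accuracy curve of a $50$ epoch run suggests keeping the model from epoch $20$. Stopping there costs $\epsilon=4.7$, against $5.76$ for the planned run.

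However, to learn that epoch $20$ is the one to keep, one has to train beyond it, and an odometer only counts upwards. Suppose that the later epochs run inside the trusted curator and are then erased. \emph{Can the odometer be rolled back to the checkpoint that is released?} The obstacle is that releasing epoch $20$ reveals that no later epoch was better. This single bit can carry the privacy loss of the whole run (Proposition~\ref{prop:none}).

The closest known answer is the ex-post selection of Ghazi et al.\ \cite{ghazi}, who choose among \emph{independent} runs and, for pure DP, pay roughly twice the budget of the winner. The checkpoints of one run are dependent, and their budgets are adaptive, so this result does not cover them.

In this paper, we answer the question by hiding the budget of an RDP filter. If this budget is exponential with rate $\alpha-1$, the fact that the run ended before its next checkpoint has a privacy loss of at most $\log\frac{\alpha}{\alpha-1}$. The bound holds with probability one, even for Gaussian mechanisms. It can be added to the reading of any odometer at the kept checkpoint, so the kept steps are charged only once. The price is a chance of halting before the best checkpoint is reached. Drawing the order $\alpha$ at random as well, we keep this chance below any $\beta>0$ for runs of any length, at a surcharge of $\log(1/\beta)$ plus a term logarithmic in the kept cost.

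We then prove a Kraft inequality that constrains every way of choosing a checkpoint, even with the whole run in view. It shows that $\log\frac{\alpha}{\alpha-1}$ is exactly optimal, and it determines which surcharges allow unlimited hindsight. Finally, we give two applications to DP deep learning. The first is a filter with an ordinary RDP guarantee for training that backtracks many times. The second is the exact surcharge of any random horizon under a fixed noise schedule.

\section{Privacy Background}

We recall the few facts about RDP and odometers that our proofs use.

\subsection{R\'enyi Differential Privacy}

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\E_Q(dP/dQ)^\alpha$. A mechanism $M$ is $(\alpha,\epsilon)$-RDP \cite{mironov} if $D_\alpha(M(D)\|M(D'))\le\epsilon$ for all neighboring $D,D'$, in either order. An $\epsilon$-DP mechanism is $(\alpha,\epsilon)$-RDP at every order.

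A mechanism is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$, and an $\eta$-DP mechanism is $\eta^2/2$-zCDP \cite{bun}. By a \emph{Gaussian query of cost $\rho$} we mean a $\rho$-zCDP Gaussian mechanism on a worst-case pair of datasets. Its privacy loss is $\mathcal N(\rho,2\rho)$ under the first dataset, and $\mathcal N(-\rho,2\rho)$ under the second. We write
\[
q_\delta(\rho)=\rho+\sqrt{2\rho}\,\Phi^{-1}(1-\delta)
\]
for the upper $\delta$-quantile of the former.

\subsection{Adaptive Budgets}

\paragraph{Interaction.} We use the model of \cite{rogers,lecuyer}. An adversary interacts for $k$ rounds in a world $b\in\{0,1\}$, where $k$ is arbitrary. We fix its coins. In round $i$ it uses the past results $v_{<i}$ to choose neighboring datasets $D_i^0,D_i^1$ and a mechanism $M_i$, and receives $v_i\sim M_i(D_i^b)$. Along with $M_i$, it declares a finite nondecreasing curve $\epsilon_i(\cdot)$ such that $M_i$ is $(\alpha,\epsilon_i(\alpha))$-RDP for all $\alpha$ in a set of orders $\Lambda$.

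We write $P^b$ and $\E^b$ for probability and expectation in world $b$, $Z_t$ for the likelihood ratio $dP^0/dP^1$ of $v_{\le t}$, and $L_t=\log Z_t$. The \emph{cost} of the first $t$ rounds is $C_t(\alpha)=\sum_{i\le t}\epsilon_i(\alpha)$. For zCDP queries, we identify it with the number $\rho_{\le t}=\sum_{i\le t}\rho_i$.

Applying the definition of RDP to each round gives the fact behind the RDP filter \cite{feldman,lecuyer}:
\begin{equation}\label{eq:super}
e^{(\alpha-1)(L_t-C_t(\alpha))}\text{ is a $P^0$-supermartingale},\qquad
e^{(\alpha-1)(-L_t-C_t(\alpha))}\text{ is a $P^1$-supermartingale}.
\end{equation}

\paragraph{Odometers.} A $\delta$-odometer computes a reading $u_t$ from the first $t$ curves, such that $P^0(\exists t: L_t>u_t)\le\delta$ for every adversary. Exchanging the datasets gives the other direction. By \eqref{eq:super} and Ville's inequality, one example at any fixed order $\gamma\in\Lambda$ is
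\begin{equation}\label{eq:linear}
u_t=C_t(\gamma)+\frac{\log(1/\delta)}{\gamma-1}.
\end{equation}
See \cite{lecuyer,whitehouse} for odometers that are efficient over a wider range of costs.

\section{Rollback Odometers}

We first consider a single rollback, at the end of the run.

\subsection{The Rollback Setup}

The adversary is now a program that runs inside the curator. After each round $t$, it decides from $v_{\le t}$ whether to mark that round as a \emph{checkpoint}. Round $0$ is always one. Typically, a round is marked when a validation score reaches a new record. If the score uses private data, its computation is one of the queries. The adversary can end the run by asking empty queries and marking nothing, so the model includes patience rules and hard caps on the budget.

A \emph{curator} is a randomized map from the trace (the mechanisms, curves, results and marks of all $k$ rounds) to a checkpoint $\tau$. Only $(\tau,v_{\le\tau})$ is released. Writing $r_t^b=P^b(\tau=t\mid v_{\le t})$, the privacy loss of the release is
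\begin{equation}\label{eq:loss}
\Lrb=L_\tau+\log\big(r_\tau^0/r_\tau^1\big).
\end{equation}
We measure a curator by two functions of the kept cost, which must be valid for every $k$ and every adversary.
\begin{itemize}
\item It has \emph{surcharge} $s$ if $r_t^b\le e^{s(C_t)}\,r_t^{1-b}$ almost surely, for each checkpoint $t$ and each $b$.
\item It has \emph{reliability} $G$ if, for each trace and each checkpoint $t$ in it, $\tau\ge t$ with probability at least $G(C_t)$.
\end{itemize}
When checkpoints are records, $\tau\ge t$ means that the released model is at least as good as any model from the first $t$ rounds.

The obvious curator always releases the last checkpoint. It earns no refund at all.

\begin{proposition}[No Refund under a Public Budget]\label{prop:none}
Let $\tau$ be the last checkpoint. Suppose that $P^0(\Lrb>u(\rho_{\le\tau}))\le\delta$ for all adversaries using Gaussian queries of total cost $N$. Then $u(\rho)\ge q_\delta(N)$ for every $\rho\in[0,N)$.
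\end{proposition}
\begin{proof}
Fix $\ell<q_\delta(N)$. Ask a query of cost $\rho$ and mark it. Then ask one of cost $N-\rho$, and mark it if and only if $L_2\le\ell$. We have
\[
Z_1r_1^0=\E^1\big[Z_2\one\{L_2>\ell\}\mid v_1\big]>e^\ell r_1^1 .
\]
Thus $\Lrb>\ell$ whenever $\tau=1$. This event has probability $P^0(L_2>\ell)>\delta$, so $u(\rho)\ge\ell$.
\end{proof}

Algorithm~\ref{alg:secret} describes our curator. It is an RDP filter of order $\alpha$ and budget $B/(\alpha-1)$, where neither $\alpha$ nor $B$ is shown to the adversary or released. The law $\nu$ of the order is public. We allow $\alpha=1$, in which case we read $(\alpha-1)C_i(\alpha)$ as $0$ and the filter never halts.

\begin{algorithm}[H]
\caption{$\mathrm{SecretFilter}(A,k,b;\nu)$}\label{alg:secret}
\begin{algorithmic}
\STATE Draw $\alpha\sim\nu$ and $B\sim\mathrm{Exp}(1)$ independently, and set $\tau=0$
\FOR{$i=1,\ldots,k$}
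\STATE $A$ chooses $D_i^0,D_i^1$, $M_i$ and $\epsilon_i(\cdot)$
\STATE \textbf{if} $(\alpha-1)C_i(\alpha)>B$ \textbf{then} exit the loop
\STATE $A$ receives $v_i\sim M_i(D_i^b)$
\STATE \textbf{if} $A$ marks round $i$ \textbf{then} set $\tau=i$
\ENDFOR
\RETURN $(\tau,v_{\le\tau})$
\end{algorithmic}
\end{algorithm}

In the analysis we let all $k$ rounds run, and take $\tau$ to be the last checkpoint with $(\alpha-1)C_\tau(\alpha)\le B$. This gives the same release.

\subsection{R\'enyi Differential Privacy Analysis}

We start with a fixed order. The next lemma says that, once progress is discounted by its RDP cost, the probability of failing to progress is stable across the two worlds.

\begin{lemma}[Stability of Failure]\label{lem:key}
Condition on $v_{\le t}$, and let $\sigma$ be the first checkpoint after $t$, or $\infty$ if there is none. Let $W$ be a function of $v_{\le\sigma}$ with $0\le W\le e^{-(\alpha-1)(C_\sigma(\alpha)-C_t(\alpha))}$ if $\sigma\le k$, and $W=0$ otherwise. Then, for each $b$,
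\[
1-\E^{1-b}W\ \ge\ \Big(1-\frac1\alpha\Big)\big(1-\E^{b}W\big).
\]
\end{lemma}
\begin{proof}
By symmetry we can take $b=0$. Let $Z=Z_{\sigma\wedge k}/Z_t$. The weighted AM--GM inequality gives $\alpha\le(\alpha-1)Z+Z^{-(\alpha-1)}$. Multiplying by $W$, we get
\begin{align*}
\alpha\,\E^1W&\le(\alpha-1)\,\E^1[ZW]+\E^1\big[Z^{-(\alpha-1)}W\big]\\
&\le(\alpha-1)\,\E^0W+1,
\end{align*}
where the first term is a change of measure, and the second uses the bound on $W$ and optional stopping in \eqref{eq:super}. Subtracting both sides from $\alpha$ yields $\alpha(1-\E^1W)\ge(\alpha-1)(1-\E^0W)$.
\end{proof}

\begin{theorem}[Secret RDP Filter]\label{thm:single}
Algorithm~\ref{alg:secret} with a fixed order $\alpha>1$ has reliability $e^{-(\alpha-1)C(\alpha)}$ and surcharge $\log\frac{\alpha}{\alpha-1}$.
\end{theorem}
\begin{proof}
For a checkpoint $t$, we have $\tau\ge t$ exactly when $B\ge(\alpha-1)C_t(\alpha)$, which gives the reliability. We have $\tau=t$ when, in addition, $\sigma=\infty$ or $B<(\alpha-1)C_\sigma(\alpha)$. Let $W_\alpha$ be the largest $W$ allowed in Lemma~\ref{lem:key}, and let $f^b(\alpha)=1-\E^b[W_\alpha\mid v_{\le t}]$. Integrating over $B$ gives
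\begin{equation}\label{eq:r}
r_t^b=e^{-(\alpha-1)C_t(\alpha)}f^b(\alpha).
\end{equation}
The first factor is the same in both worlds, and Lemma~\ref{lem:key} compares the second.
\end{proof}

Neither guarantee depends on the discarded rounds, or on the number of checkpoints.

\subsection{Randomizing Over the R\'enyi Curve}

With a fixed order, reliability decays exponentially in the kept cost. A random order avoids this. Intuitively, a long surviving prefix is evidence that the order is close to $1$, so the surcharge can start small and grow with what is kept.

\begin{theorem}[Secret Filter over the R\'enyi Curve]\label{thm:curve}
Let $\nu$ be a law on $\{1\}\cup\Lambda$ with $\nu(\{1\})<1$. Algorithm~\ref{alg:secret} has reliability and surcharge
\[
G_\nu(C)=\E_{\alpha\sim\nu}\,e^{-(\alpha-1)C(\alpha)},\qquad
s_\nu(C)=\log\frac{G_\nu(C)}{\E_{\alpha\sim\nu}\big[(1-\frac1\alpha)\,e^{-(\alpha-1)C(\alpha)}\big]} .
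\]
\end{theorem}
\begin{proof}
The reliability follows by averaging over $\alpha$. Fix a checkpoint $t$ and its prefix. Let $\nu_t$ be the law with density $e^{-(\alpha-1)C_t(\alpha)}/G_\nu(C_t)$ with respect to $\nu$. By \eqref{eq:r}, $r_t^b=G_\nu(C_t)\,\E_{\nu_t}f^b(\alpha)$.

The trace is independent of $\alpha$. On each trace $W_\alpha$ is nonincreasing in $\alpha$, because each $(\alpha-1)\epsilon_i(\alpha)$ is nondecreasing. Hence $f^b$ is nondecreasing, and
\[
\E_{\nu_t}f^{1-b}(\alpha)\ \ge\ \E_{\nu_t}\Big[\Big(1-\frac1\alpha\Big)f^b(\alpha)\Big]\ \ge\ \E_{\nu_t}\Big[1-\frac1\alpha\Big]\,\E_{\nu_t}f^b(\alpha).
\]
The first inequality is Lemma~\ref{lem:key}, which is trivial at $\alpha=1$. The second is Chebyshev's inequality for two nondecreasing functions. It remains to note that $\E_{\nu_t}[1-\frac1\alpha]=e^{-s_\nu(C_t)}$.
\end{proof}

\subsection{$(\epsilon,\delta)$-DP Implications}

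The released round $\tau$ is not a stopping time. This causes no difficulty, since an odometer is valid at all rounds simultaneously.

\begin{corollary}[Rollback Odometer]\label{cor:odometer}
For any $\delta$-odometer $u$, Algorithm~\ref{alg:secret} satisfies $P^0\big(\Lrb>u_\tau+s_\nu(C_\tau)\big)\le\delta$.
\end{corollary}
\begin{proof}
By \eqref{eq:loss} and Theorem~\ref{thm:curve}, this event implies $L_\tau>u_\tau$ almost surely.
\end{proof}

The reading depends on the kept rounds only, and the surcharge uses none of the failure probability. For pure DP queries, we can thus take $u_t=\sum_{i\le t}\epsilon_i$ and $\delta=0$.

This case allows a comparison with Theorem~11 of \cite{ghazi}. There, an independent $\epsilon$-DP candidate is retained with probability $(1-e^{-\epsilon'})/(1-e^{-\epsilon-\epsilon'})$, and costs $2\epsilon+\epsilon'$ if it wins. Tuning $\epsilon'$ so that one execution is retained with probability $1-\beta$ gives a total of $\epsilon+\log\big(1+\frac{e^\epsilon-1}{\beta}\big)$. Tuning Theorem~\ref{thm:single} in the same way, with $\alpha-1=\frac1\epsilon\log\frac1{1-\beta}$, gives at most $\epsilon+\log\big(1+\frac{\epsilon}{\beta}\big)$. It also needs a single run, instead of one run per checkpoint.

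\subsection{Instantiating the Secret Filter}\label{sec:inst}

We give two choices of $\nu$ for zCDP queries. Writing $h=\alpha(\alpha-1)$, we have $(\alpha-1)C_t(\alpha)=h\rho_{\le t}$.

\paragraph{A known scale.} With a fixed order, the secret zCDP budget is exponential with mean $N=1/h$. The surcharge satisfies $e^s+e^{-s}-2=N$, so
\[
s=2\,\mathrm{arsinh}\big(\sqrt N/2\big)\le\min\big\{\sqrt N,\ \log(2+N)\big\}.
\]
For example, take $\delta=10^{-5}$ and $\alpha=1.2$, so that $N\approx4.17$, and use \eqref{eq:linear} with $\gamma=5.8$. A checkpoint of cost $0.5$ is reached with probability about $0.89$, and its reading is about $5.30+1.79=7.09$. By Proposition~\ref{prop:none}, its reading under a public budget $N$ must exceed $16.4$.

\paragraph{Unlimited hindsight.} Set $\alpha=1$ with probability $1-\beta$, and otherwise draw $h\sim\mathrm{Exp}(1)$. The last checkpoint of any run is then released with probability at least $1-\beta$. Since $\alpha^2\le1+2h$,
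\begin{equation}\label{eq:h}
1-\frac1\alpha=\frac{h}{\alpha^2}\ge\frac{h}{1+2h}.
\end{equation}
For $c=1+\rho$, Jensen's inequality under the density $c^2he^{-ch}$ gives $\int_0^\infty\frac{he^{-ch}}{1+2h}\,dh\ge\frac1{c(c+4)}$. As $G_\nu\le1$, Theorem~\ref{thm:curve} yields
\begin{equation}\label{eq:hindsight}
s_\nu(\rho)\le\log\frac{(1+\rho)(5+\rho)}{\beta}.
\end{equation}

\section{Lower Bounds}

A secret filter halts online, and looks only at the declared costs to do so. We now compare it with arbitrary curators, which may read all $k$ results before they choose. Throughout this section, queries are accounted for in zCDP.

\subsection{A Kraft Inequality for Surcharges}

A curator can hide that a checkpoint was the last one only by sometimes releasing it when it was not. Each checkpoint thus takes a share of the probability of failure. To count these shares, let $X$ be a Brownian motion with drift $1$ and variance $2$ per unit time, and define
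\[
U(\rho)=\E\max_{0\le y\le\rho}X_y .
\]
This function is continuous and increasing, with $U(0)=0$ and $U(\rho)\ge\rho$.

\begin{theorem}[Kraft Inequality]\label{thm:kraft}
If a curator has a nonincreasing reliability $G\ge0$ and a nondecreasing surcharge $s\ge0$, then, with $0/0=0$,
\[
\int_0^\infty\frac{G(\rho)}{e^{s(\rho)}-1}\,dU(\rho)\ \le\ 1-G(\infty).
\]
\end{theorem}
\begin{proof}
We first define a family of adversaries. Fix $\eta>0$ and a record $x$. Every query is randomized response. It returns $+1$ with probability $\frac{e^\eta}{1+e^\eta}$ if $x$ is in the dataset, and with probability $\frac1{1+e^\eta}$ if not, and otherwise returns $-1$. Its declared cost is $\eta^2/2$. Let $S_n=v_1+\dots+v_n$ and $T_j=\min\{n\ge0:S_n=-j\}$. The checkpoints are the $T_j$ that are at most $k$.

In world $1$, the record $x$ is never present. In world $0$, adversary $A_j$ adds $x$ in the rounds $T_j<i\le T_{j+1}$, and adds some other record in all other rounds. The curator's rule, and the law $P^1$, are therefore the same for every $j$. Under $P^1$ the walk drifts downwards, so when it is continued forever each $T_j$ is finite.

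Second, we bound the probability of releasing $T_j$ from below. Consider $A_j$, and condition on a prefix with $T_j=t\le k$. Let $\rho=t\eta^2/2$ and $\mathcal E=\{T_{j+1}\le k\}$. On $\mathcal E$ the whole trace has likelihood ratio $e^{-\eta}$. In particular, $P^0(\mathcal E^c\mid v_{\le t})\ge1-e^{-\eta}$. On $\mathcal E^c$ the last checkpoint is $t$, so it is released with probability at least $G(\rho)$. Splitting $r_t^0$ over these two events gives
\[
e^{s(\rho)}r_t^1\ \ge\ r_t^0\ \ge\ e^{-\eta}\big(r_t^1-P^1(\mathcal E^c\mid v_{\le t})\big)+(1-e^{-\eta})\,G(\rho).
\]
Let $F_\eta=G/(e^s-e^{-\eta})$, which is nonincreasing. Solving for $r_t^1$ and averaging over prefixes,
\[
P^1(\tau=T_j)\ \ge\ (1-e^{-\eta})\,\E^1\big[F_\eta(T_j\eta^2/2)\,\one\{T_j\le k\}\big]-\frac{P^1(T_{j+1}>k)}{1-e^{-\eta}} .
\]
On the other hand, reliability at $T_J$ gives $\sum_{j<J}P^1(\tau=T_j)\le1-G(\infty)P^1(T_J\le k)$. We combine the two bounds, let $k\to\infty$, and then let $J\to\infty$:
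\begin{equation}\label{eq:discrete}
\frac{1-e^{-\eta}}{\eta}\int F_\eta\,dm_\eta\le1-G(\infty),
\qquad\text{where } m_\eta(\cdot)=\eta\sum_{j\ge0}P^1\big(T_j\eta^2/2\in\cdot\,\big).
\end{equation}

Last, we let $\eta\to0$. Counting checkpoints gives $m_\eta([0,\rho])=\eta+\E^1\max_{n\le2\rho/\eta^2}(-\eta S_n)$. The increments of $-\eta S_n$ are independent and bounded by $\eta$, with mean $\eta\tanh(\eta/2)\sim\eta^2/2$ and variance $\sim\eta^2$. By Donsker's theorem, this walk with time step $\eta^2/2$ converges to $X$. The maximum is a continuous nonnegative functional, so $\liminf_{\eta\to0}m_\eta([0,\rho])\ge U(\rho)$.

For a nonincreasing $F\ge0$, each nonempty set $\{F>y\}$ is an interval starting at $0$. Writing $\int F\,dm_\eta=\int_0^\infty m_\eta(F>y)\,dy$, Fatou's lemma and the continuity of $U$ give $\liminf\int F\,dm_\eta\ge\int F\,dU$. Since $F_\eta\ge F_{\eta_0}$ for $\eta\le\eta_0$, \eqref{eq:discrete} implies $\int F_{\eta_0}\,dU\le1-G(\infty)$. Monotone convergence as $\eta_0\to0$ concludes the proof.
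\end{proof}

\subsection{Optimality of Secret Filters}

The filter of Theorem~\ref{thm:single} meets the Kraft inequality with equality.

\begin{corollary}[Optimal Constant]\label{cor:constant}
Any curator with reliability $e^{-\alpha(\alpha-1)\rho}$ and a constant surcharge $s$ has $s\ge\log\frac{\alpha}{\alpha-1}$.
\end{corollary}
\begin{proof}
Let $h=\alpha(\alpha-1)$. Then $\int e^{-h\rho}dU(\rho)=\int he^{-h\rho}U(\rho)\,d\rho$ is the expected maximum of $X$ up to an independent exponential time of rate $h$. The process $e^{(\alpha-1)X_y-hy}$ is a martingale. Stopping it at level $a$ shows that this maximum reaches $a$ with probability $e^{-(\alpha-1)a}$. Its mean is thus $\frac1{\alpha-1}$, and Theorem~\ref{thm:kraft} gives $e^s-1\ge\frac1{\alpha-1}$.
\end{proof}

Together, Theorems~\ref{thm:curve} and \ref{thm:kraft} also settle the price of unlimited hindsight.

\begin{corollary}[Integral Test]\label{cor:test}
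Let $s:[0,\infty)\to[0,\infty)$ be nondecreasing, and $\beta\in(0,1)$. There is a curator with reliability $1-\beta$ at all costs and surcharge $s+c$, for some constant $c$, if and only if $\int_0^\infty e^{-s(\rho)}d\rho<\infty$. In that case a secret filter achieves $c=\log(1/\beta)+c_s$, where $c_s$ depends only on $s$.
\end{corollary}
\begin{proof}
For necessity, we can assume $c\ge0$. Since $U(\rho)\ge\rho$, we have $\int F\,dU\ge\int F\,d\rho$ for every nonincreasing $F\ge0$. Theorem~\ref{thm:kraft} then gives $\int e^{-s-c}\,d\rho\le\beta/(1-\beta)$.

For sufficiency, we use doubling budgets, as the odometer of \cite{lecuyer} does. Let $w_0=e^{-s(0)}$ and $w_j=2^je^{-s(2^{j-1})}$ for $j\ge1$. By monotonicity, $w=\sum_jw_j\le1+4\int e^{-s}d\rho$ is finite. Let $\nu$ put mass $1-\beta$ on $\alpha=1$, and mass $\beta w_j/w$ on the order with $\alpha(\alpha-1)=2^{-j}$. Given $\rho$, take the least $j\ge0$ with $\rho\le2^j$. By \eqref{eq:h}, this order alone contributes at least
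\[
\frac{\beta w_j}{w}\cdot\frac{2^{-j}}{3}\cdot e^{-1}\ \ge\ \frac{\beta\,e^{-s(\rho)}}{3ew}
\]
to the denominator in Theorem~\ref{thm:curve}. Hence $s_\nu\le s+\log(3ew/\beta)$.
\end{proof}

For instance, a surcharge that grows as $\log\rho+2\log\log\rho+O(1)$ is achievable, while $\log\rho+\log\log\rho+O(1)$ is not.

\subsection{$(\epsilon,\delta)$-DP Implications}

The surcharge is an almost sure bound, and one may hope to hide it in the odometer's failure probability. We show that the $\log(1/\beta)$ term in \eqref{eq:hindsight} must be added to the reading even then.

\begin{proposition}[Lower Bound on Readings]\label{prop:reading}
Let $\beta\in(0,1)$ and $0<\delta<1-\beta$. Suppose that a curator has reliability $1-\beta$ at all costs, and that $P^0(\Lrb>u(\rho_{\le\tau}))\le\delta$ for all adversaries using Gaussian queries. Then, for every $\rho>0$,
\[
u(\rho)\ \ge\ q_{\delta/(1-\beta)}(\rho)+\log\frac{1-\beta}{\beta}.
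\]
\end{proposition}
\begin{proof}
Ask a query of cost $\rho$ and mark it. Then ask one of cost $N$, and mark it if and only if $L_2<L_1$. With $\xi=\Phi(-\sqrt{N/2})$, round $2$ is marked with probability $\xi$ in world $0$, and $1-\xi$ in world $1$, independently of $v_1$. Let $p=(1-\xi)(1-\beta)$. Reliability gives $r_1^0\ge p$ and $r_1^1\le\xi+\beta$. By \eqref{eq:loss},
\[
\delta\ \ge\ p\cdot P^0\Big(L_1>u(\rho)-\log\frac{p}{\xi+\beta}\Big).
\]
Since $L_1\sim\mathcal N(\rho,2\rho)$, letting $N\to\infty$ gives the claim.
\end{proof}

\section{Applications to DP Deep Learning}

We now treat two situations that arise when training with DP-SGD \cite{abadi}.

\subsection{Training with Repeated Rollbacks}

When training diverges, it is common to restore the last checkpoint and retry with other settings. We show how a privacy filter can charge a flat fee for each abandoned attempt.

\paragraph{Setup.} Fix three orders $\alpha$ and $\gamma<\gamma'$ in $\Lambda$, a starting balance $\erdp$, and the fee
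\[
\varphi=\log\frac{\alpha}{\alpha-1}+\frac1{\gamma-1}\log\frac{\gamma'-1}{\gamma'-\gamma}.
\]
The interaction is a sequence of attempts, of any bounded length. An attempt starts only if the balance is at least $\varphi$. It runs under a fresh secret filter of order $\alpha$, for at most $k$ rounds, until its first checkpoint.

If the checkpoint is reached, and the attempt's cost at order $\gamma'$ is within the balance, then its results are appended to the view and this cost is debited. Otherwise $\perp$ is appended, $\varphi$ is debited, and the attempt is erased from the adversary's memory. Each attempt may depend on the whole view so far, including earlier failures.

\begin{theorem}[RDP Filter with Refunds]\label{thm:filter}
The view of this interaction is $(\gamma,\erdp)$-RDP.
\end{theorem}
\begin{proof}
Condition on the view before an attempt, and count rounds, losses and costs from its start. Let $\sigma$ be its first checkpoint. Given the results, the attempt is kept with probability
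\[
W=e^{-(\alpha-1)C_\sigma(\alpha)}\,\one\{\sigma\le k,\ C_\sigma(\gamma')\le\text{balance}\}.
\]
A kept attempt has privacy loss $L_\sigma$, since $W$ is the same function in both worlds. The outcome $\perp$ has probability $p^b=1-\E^bW$, and Lemma~\ref{lem:key} gives $p^0\le\frac{\alpha}{\alpha-1}p^1$.

We show that $\E^0e^{(\gamma-1)(\text{loss}-\text{debit})}\le1$ for this attempt. Let $a=\frac{\gamma-1}{\gamma'-1}\in(0,1)$. Let $Y=e^{(\gamma'-1)(L_\sigma-C_\sigma(\gamma'))}$, with $Y=0$ if $\sigma=\infty$, so that $\E^0Y\le1$ by \eqref{eq:super}. Since $Y^a\le aY+1-a$, the kept outcomes contribute
\[
\E^0[WY^a]\le a+(1-a)(1-p^0)=1-(1-a)p^0 .
\]
The outcome $\perp$ contributes at most
\[
p^0\Big(\frac{\alpha}{\alpha-1}\Big)^{\gamma-1}e^{-(\gamma-1)\varphi}=(1-a)p^0 .
\]
The sum is at most $1$. By the tower property, the same bound holds for the total loss and the total debit. The total debit never exceeds $\erdp$, so $\E^0e^{(\gamma-1)\,\text{loss}}\le e^{(\gamma-1)\erdp}$, which is the claim.
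\end{proof}

Unlike an odometer reading, this guarantee is fixed in advance. It therefore survives post-processing, and composes with any other RDP mechanism.

\subsection{Checkpoint Selection under a Fixed Schedule}

When the noise and batch size of each epoch are planned, we can compute the exact surcharge of any random horizon.

\paragraph{Setup.} Each round is an epoch together with its validation query. We assume that round $i$ has a fixed dominating pair $(P_i,Q_i)$ \cite{zhu} of mutually absolutely continuous laws. That is, if $Y_i$ is distributed as $dP_i/dQ_i$ under $Q_i$,
\begin{equation}\label{eq:dom}
\E^1\big[(Z_i/Z_{i-1}-a)_+\mid v_{<i}\big]\le\E(Y_i-a)_+\qquad\text{for all }a\ge0.
\end{equation}
The curator draws a secret horizon $T\in\{0,\dots,k\}$, with $P(T=n)=\mu_n>0$, and releases the last checkpoint up to $T$. For $z\ge0$, define
\[
H_k(z)=\mu_k(z-1),\qquad H_n(z)=\mu_n(z-1)+\E\big[H_{n+1}(zY_{n+1})_+\big].
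\]
By induction, $H_n$ is convex, Lipschitz and strictly increasing, with $H_n(0)<0\le H_n(1)$. It has a unique root, which we write $1/R_n$. We bound $r^0/r^1$; a dominating pair for the other direction bounds $r^1/r^0$ in the same way.

\begin{theorem}[Exact Surcharge]\label{thm:index}
\leavevmode
\begin{enumerate}
\item Every adversary satisfying \eqref{eq:dom} has $r_t^0\le R_tr_t^1$ at each checkpoint $t$.
\item Equality holds at each checkpoint of the \emph{index adversary}, whose results have laws $(P_i,Q_i)$, and which marks round $n$ when $I_n=R_nZ_n$ reaches a strict new minimum.
\item Consider any curator that, on each trace and for each checkpoint $t$, releases a round $\ge t$ with probability at least $P(T\ge t)$. Suppose that it satisfies part~1 with constants $R'_t\le R_t$ for all $t$. Then $R'_t=R_t$ at every $t$ that the index adversary marks with positive probability. For Gaussian queries, this is every $t$.
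\end{enumerate}
\end{theorem}
\begin{proof}
Fix a checkpoint $t$, let $\sigma$ be the next one, and set $\zeta_n=Z_n/(R_tZ_t)$. For $n\ge t$, define on the event $\{\sigma>n\}$
\[
K_n=\E^1\Big[\sum_{m=n}^{k}\mu_m(\zeta_m-1)\one\{\sigma>m\}\ \Big|\ v_{\le n}\Big].
\]
Since $\tau=t$ exactly when $t\le T<\sigma$, a change of measure gives $K_t=r_t^0/R_t-r_t^1$. We show that $K_n\le H_n(\zeta_n)$ by backward induction. This is an equality at $n=k$, and for $n<k$,
\begin{align*}
K_n&=\mu_n(\zeta_n-1)+\E^1\big[\one\{\sigma>n+1\}K_{n+1}\mid v_{\le n}\big]\\
&\le\mu_n(\zeta_n-1)+\E^1\big[H_{n+1}(\zeta_{n+1})_+\mid v_{\le n}\big]\ \le\ H_n(\zeta_n).
\end{align*}
The last inequality follows from \eqref{eq:dom}. Indeed, $y\mapsto H_{n+1}(\zeta_ny)_+$ is convex and vanishes near $0$, so it is a nonnegative mixture of the functions $(y-a)_+$. At $n=t$ we get $K_t\le H_t(1/R_t)=0$, which is part~1.

For the index adversary, $\sigma$ is the first $n>t$ with $I_n<I_t$, that is, with $H_n(\zeta_n)<0$. Moreover, \eqref{eq:dom} is an equality. By the same induction both inequalities above are equalities, which is part~2.

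For part~3, run the index adversary. By part~2, our release has likelihood ratio $I_\tau$, so $\E^1I_\tau=1$. Let $\tau'$ be the other curator's choice. Its release has total mass $1$ in world $0$, so
\[
1\ \le\ \E^1\big[R'_{\tau'}Z_{\tau'}\big]\ \le\ \E^1I_{\tau'}\ \le\ \E^1I_\tau=1 .
\]
The third inequality holds because, given the trace, $\tau'$ stochastically dominates $\tau$, and $I$ strictly decreases along checkpoints. Equality there forces $\tau'$ and $\tau$ to have the same law. Equality in the second then gives $R'_t=R_t$ whenever $P^1(\tau=t)>0$, and $P^1(\tau=t)\ge\mu_tP^1(t\text{ is marked})$. A Gaussian likelihood ratio takes arbitrarily small values, so in that case every round is marked with positive probability.
\end{proof}

The recursion identifies $R_t$ as a Gittins index \cite{gittins}. It is the largest ratio $\E^1\sum_{t\le n<\sigma}\mu_nZ_n/Z_t\,\big/\,\E^1\sum_{t\le n<\sigma}\mu_n$ over stopping times $\sigma>t$, with the likelihood ratio as reward and the horizon law as discount. The running minimum used by our adversary is Weber's prevailing charge \cite{weber}. For Gaussian schedules, part~3 says that every secret horizon is Pareto optimal: no curator can lower the surcharge at one epoch without raising it at another, or losing reliability.

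\section{Related Work}

Filters and odometers were introduced in \cite{rogers}, and sharpened in \cite{feldman,lecuyer,whitehouse}. Recent work studies filters under exact accounting \cite{regehr}, and the value of randomization and of observed results for stopping \cite{taylor}. In all of these, every executed query is part of the view. Corollary~\ref{cor:odometer} is an ex-post guarantee, a notion due to \cite{ligett}.

Hartmann et al.\ \cite{hartmann} ask whether spent budget can be recovered. They do so for a single output that fails a private test designed for the mechanism at hand. Target charging \cite{cohen,liu26} saves the cost of answers that miss a target. It needs a decomposition of each mechanism which RDP at a fixed order does not provide in general \cite{liu26}. Our refunds apply to arbitrary adaptive sequences of RDP mechanisms.

The idea of hiding a random stopping time comes from private selection \cite{liutalwar,papernot}, where it hides the number of independent runs. The closest work is \cite{ghazi}, which showed that losing candidates with larger budgets need not be paid for. It drops each candidate at random, with a survival probability that is exponential in its budget, at a shared secret rate. Our secret order is an analogue of that rate. Their analysis shifts the rate between the two worlds, which charges the winner a second time. Lemma~\ref{lem:key} compares the two worlds at the same rate. The results are complementary: theirs selects among unrelated candidates, while ours selects within one run and comes with exact lower bounds.

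\section{Conclusion}

A privacy odometer can be rolled back if the budget that ends the run is kept secret. The surcharge $\log\frac{\alpha}{\alpha-1}$ is optimal for its reliability, an integral test gives the price of unlimited hindsight, and a Gittins index gives the exact price under a fixed schedule.

These guarantees require the discarded work, including its running time, to stay hidden. The refund is largest when the discarded cost is large compared to the kept cost. For a short look ahead, paying in full can be cheaper. We have not evaluated the method in training experiments, and we leave open whether the fee of Theorem~\ref{thm:filter} is optimal.

\end{document}
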